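# Fractional Averaging Accelerates Quasi-monotone Subgradient Methods in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unconstrained convex minimization on $\mathbb R^n$ by linear rules, in which each test point is formed from the past subgradients with scalar coefficients fixed in advance. For every $p<1$, we construct a deterministic linear rule whose whole sequence of test points has error $O(k^{-p})$ on every Lipschitz convex function with a minimizer. The rule depends neither on the dimension nor on the horizon. For functions with $\nu$-Hölder gradient, $0<\nu<1$, every exponent $p<1+\nu$ is attained. The constants are uniform over the problem class, but our bounds on them are doubly exponential in $n$. No linear rule guarantees an exponent above $1+\nu$ for its test points, even when $n=1$. We give applications to inexact oracles and to decentralized tax adjustment.

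**Keywords** Convex optimization · Subgradient methods · Rate of convergence · Fractional averaging · Inexact oracle

**Mathematics Subject Classification** 90C25 · 68Q25 · 26A33

## 1 Introduction

When a subgradient method adjusts prices or controls in real time, every test point is put into practice. A guarantee for the best point, or for an average computed on the side, is then of little use. Nesterov and Shikhman [1] addressed this difficulty by adding a second averaging operation to the dual averaging method [2]. Their *quasi-monotone* schemes have error $O(k^{-1/2})$ at the $k$th test point, for all $k$.

This rate is optimal as long as the number of iterations is below the dimension [3]. However, the systems that motivate [1] have a fixed number of controls and an infinite horizon, so the lower bound covers only their initial period.

In fixed dimension, cutting-plane methods converge linearly [3]. But their standard guarantees do not concern all test points, and they need a center that performs nonlinear computations with all coordinates. In contrast, the unconstrained Euclidean versions of the methods in [1, 2] are *linear rules*: each price is a fixed linear function of the past imbalances in its own market. This leads to the following question:

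> *In fixed dimension, can a linear rule beat the rate $k^{-1/2}$ on all Lipschitz convex functions?*

We show that it can, and that the best exponent, understood as a supremum, is one. Thus momentum alone gives an almost quadratic acceleration in nonsmooth minimization, without smoothing, randomization or function values. The new method is obtained by averaging a fractional number of times, more than once and less than twice.

More generally, for $\nu$-Hölder gradients with $0\le\nu<1$, the best exponent of linear rules in fixed dimension is $1+\nu$. The dimension-free exponent is $(1+3\nu)/2$.

Our results concern unconstrained problems in the Euclidean norm. They determine exponents and are not practical complexity estimates, since our constants have the form $\exp(K^n)$. By [3], some dependence on $n$ is unavoidable.

## 2 Comparative Analysis of Existing Linear Rules

Consider the problem
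$$f_*=\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. A *linear rule* is a process
$$x_k=x_0-\sum_{j=0}^{k-1}h_{kj}\,g_j,\qquad k\ge1,\tag{2}$$
where $g_j$ is the answer of the oracle at $x_j$ and the real numbers $h_{kj}$ are fixed in advance.

In the subgradient method, $h_{kj}$ does not depend on $k$. In dual averaging, it is nonincreasing in $k$. Double simple averaging [1] has
$$h_{kj}=\frac1{k+1}\sum_{i=j}^{k-1}\frac1{\gamma_i},\qquad \gamma_i=\gamma\sqrt{i+1}.\tag{3}$$
Here the weight of a subgradient initially grows with its age, which is the effect of momentum. None of these three schemes beats the exponent $1/2$, even for $n=1$ (see Sect. 5).

The dimension-free theory of linear rules is well developed. Zamani and Glineur [4] found exact last-iterate rates for the subgradient method, and Zoll and Grimmer [5] described all minimax optimal fixed-step methods. In fixed dimension, Beretta et al. [6] proved that the subgradient method with the best constant step has last-iterate error of order $\sqrt{\min\{n,\log k\}/k}$. The rate $O(1/k)$ is available through smoothing [7], which requires access to the structure of $f$. We know of no published linear rule with an exponent above $1/2$ on the whole Lipschitz class in fixed dimension.

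For this class, our method is
$$x_k=x_0-\frac{h}{k^{q}}\sum_{j=0}^{k-1}\big[(k-j)^{2q}-(k-j-1)^{2q}\big]g_j,\qquad \tfrac12<q<1.\tag{4}$$
The excluded value $q=\frac12$ gives simple dual averaging, and $q=1$ gives a form of double averaging. We prove that, for fixed $n$ and every $\varepsilon>0$,
$$f(x_k)-f_*=O(k^{-q+\varepsilon}).$$

Power-law memory has been studied before in continuous-time gradient flows; see, e.g., [8, 9]. Our analysis also uses several known ideas:

- summing subgradient inequalities with nonnegative weights, as in the multiplier method of Zames and Falb [10];
- taking points of the trajectory as reference points, as in last-iterate analysis [4];
- the pointwise inequality for fractional derivatives of Córdoba and Córdoba [11];
- rescaling at a nearly extremal Hölder quotient, as in Simon [12].

**Contents** In Sect. 3 we prove a stability theorem for fractional averaging and derive the rate of convergence. Section 4 contains the applications, and Sect. 5 the lower bounds.

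**Notation** The norm $\|\cdot\|$ is Euclidean. We write $[V]_{\gamma,I}$ for the $\gamma$-Hölder seminorm of $V$ on an interval $I$, and omit $I$ when it is the whole domain. For $0<\gamma<1$, let
$$I^\gamma V(t)=\frac1{\Gamma(\gamma)}\int_0^\infty \frac{V(t-s)}{s^{1-\gamma}}ds,\qquad D^\gamma V(t)=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty\frac{V(t)-V(t-s)}{s^{1+\gamma}}ds.$$
If $V$ is locally Lipschitz and vanishes near $-\infty$, then [13]
$$D^\gamma V=I^{1-\gamma}V'=(I^{1-\gamma}V)',\qquad D^\gamma I^\gamma V=V.$$

We use Young's inequality [14]. If $U'=G$, $\zeta+\gamma>1$ and $s\in I$, then
$$\Big|\int_I\langle G(t),\Psi(t)-\Psi(s)\rangle dt\Big|\le C_{\zeta,\gamma}[U]_{\zeta,I}[\Psi]_{\gamma,I}|I|^{\zeta+\gamma}.\tag{5}$$

## 3 Methods with Fractional Averaging

Fix $q\in(\frac12,1)$ and put
$$\alpha=2q-1,\quad a=1-\alpha,\quad c=\frac a{300},\quad 0<\beta<c,\quad \theta=q+\frac\beta2,\quad \zeta=\theta-\alpha .$$
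Then $\alpha<q<\theta<1$, $c<\zeta<a$, and $\theta+\zeta=1+\beta$. The number $\beta$ appears only in the analysis. In Sects. 3.1–3.4, the constants $C$ and $K$ depend only on $q$ and $\beta$, and never on $n$.

### 3.1 The Continuous Trajectory

Assume without loss of generality that $x_*=0$ and $f_*=0$. Take a grid $t_0=0$, $t_1=1,\dots,t_k=T$ with $t_{j+1}-t_j\ge1$. Let $G=g_j$ on the cell $[t_j,t_{j+1})$, and $G=0$ for $t<0$. For $t\le T$, define
$$U(t)=\int_{-\infty}^tG,\qquad Y=-I^\alpha U .$$
Let $b(t)=\min\{t,t^q\}$ for $t\ge0$, and $b(t)=0$ for $t<0$. Put
$$x(0)=x_0,\qquad x(t)=x_0+\frac{Y(t)}{b(t)},\quad 0<t\le T.\tag{6}$$

We study trajectories that satisfy, for some $E>0$, the condition
$$f(y)\ge f(x(t))+\langle G(t),y-x(t)\rangle-\frac{E}{(1+t)^{q}},\qquad y\in\mathbb R^n,\ 0\le t<T.\tag{7}$$
All quantities of interest are controlled by the finite number $[Y]_\theta$.

**Lemma 3.1** *Let $A\ge\max\{R,[Y]_\theta\}$. Then*
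$$[U]_\zeta\le CA,\qquad \|G\|+\|Y'\|\le CA,\tag{8}$$
$$\|x(t)\|\le CA(1+t)^{\beta/2}\ \ (t\ge0),\qquad [x]_{\theta,[t/2,t]}\le CAt^{-q}\ \ (t\ge1).\tag{9}$$
*If also (7) holds and $A^2\ge E$, then*
$$|f(x(u))-f(x(v))|\le Ct^{-q}\big(A^2|u-v|^\beta+E\big),\qquad t\ge1,\ u,v\in[t/2,t],\tag{10}$$
$$f(x(t))\le CA^2(1+t)^{\beta-q}\ \ (t\ge0),\qquad \Big|\int_0^t\langle G,x\rangle\Big|\le CA^2t^{1+\beta-q}\ \ (t\ge1).\tag{11}$$

*Proof* Since $U=-D^\alpha Y$,
$$\|U(u)-U(v)\|\le CA\int_0^\infty\min\{s,|u-v|\}^\theta s^{-1-\alpha}ds\le CA|u-v|^\zeta .$$
The cells have length at least one, so $\|G\|\le CA$. Hence
$$\|Y'\|=\|D^aU\|\le CA\int_0^\infty\min\{s,s^\zeta\}s^{-1-a}ds\le CA.$$

For $t\le1$ we have $x(t)=x_0+t^\alpha Y(1)$. For $t\ge1$, on $[t/2,t]$ we have $\|Y\|\le At^\theta$, $b\ge t^q/2$ and $|b'|\le Ct^{q-1}$. These facts give (9).

Let $u\ne v$ in $[t/2,t]$ belong to the closure of the $j$th cell. Then $\|g_j\|\le CA|u-v|^{\zeta-1}$, and (10) follows from (7) and (9). This proves (10) whenever $|u-v|\le1$.

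For an interval $I\subset[t/2,t]$ with $|I|>1$, let $\mu(I)$ be the minimum of $f(x(\cdot))$ on $I$. Apply (7) with $y$ at the minimizing point. By (5),
$$\frac1{|I|}\int_I f(x(\cdot))-\mu(I)\le CA^2t^{-q}|I|^\beta .$$
For either half $I'$ of $I$, the difference $\mu(I')-\mu(I)$ is at most twice the left-hand side. Bisect towards any given point until the length is at most one, and sum the geometric series. This proves (10) in general.

Next, (5), (8) and (9) give $|\int_{t/2}^t\langle G,x\rangle|\le CA^2t^{1+\beta-q}$ for $t\ge1$. On $[0,1]$ we have $|\langle G,x\rangle|\le CA^2$. Dyadic summation yields the second bound in (11). For the first, apply (7) with $y=0$. If $t\ge1$, average the result over $[t/2,t]$ and use (10). □

Our goal is therefore a bound on $[Y]_\theta$ that does not depend on $T$.

### 3.2 The Role of the Dimension

We will examine rescaled pieces of the trajectory. Below, $C_0$ is a constant depending only on $q$ and $\beta$; its value comes from the proof of Theorem 3.1.

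**Definition 3.1** Let $G:(-\infty,0]\to\mathbb R^n$ be bounded, measurable and zero near $-\infty$. Let $U(t)=\int_{-\infty}^tG$, and let $Y=\mathrm{const}-I^\alpha U$ satisfy $[Y]_\theta\le1$. Let $X:[-2,0]\to\mathbb R^n$ and $F:[-2,0]\to\mathbb R$ be continuous. We call $(G,Y,X,F)$ a *$\delta$-trajectory* if

- **(T1)** $[X]_\theta\le C_0$, $|F|\le C_0$ and $\|X-Y\|\le\delta$ on $[-2,0]$;
- **(T2)** $\langle G(t),X(t)-X(s)\rangle\ge F(t)-F(s)-\delta$ for $-1<t<0$ and $-2\le s\le t$;
- **(T3)** $\int_{-1}^0|\langle G(t),X(s)\rangle|\,dt\le C_0$ for $-2\le s\le0$.

As in Lemma 3.1, $[U]_\zeta\le C$. We will often use the following consequence, for $I\subset[-1,0]$:
$$[\Psi]_{\theta,I}\le C,\quad \sup_I\|\Psi\|\le\eta\le1\quad\Longrightarrow\quad\Big|\int_I\langle G,\Psi\rangle\Big|\le C\eta^{\beta/2}.\tag{12}$$
Indeed, treating lags below and above $\eta$ separately gives $[\Psi]_{q,I}\le C\eta^{\beta/2}$. Now (5) applies, since $\zeta+q>1$.

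The error in (T2) does not vanish as $s\to t$, and this is what lets errors accumulate. The next lemma removes this defect by discarding the directions in which the trajectory is very thin. It is the only place where the dimension enters.

**Lemma 3.2** *There is $K\ge1$ with the following property. Let $0<\eta\le\frac12$ and $\delta\le\eta^{K^n}$. For every $\delta$-trajectory there is an orthogonal projector $P$ such that $W=PY$ satisfies*
$$\|W-X\|+\|W-Y\|\le\eta\quad\text{on }[-2,0],\tag{13}$$
*and, for all intervals $I\subset[-1,0]$ and all $s\in(0,1]$,*
$$\int_I\big[\langle PG(t),W(t)-W(t-s)\rangle-F(t)+F(t-s)\big]dt\ge-\eta s^q.\tag{14}$$

*Proof* Let $\mathcal C$ be the convex hull of $\pm X([-2,0])$. By John's theorem [15], there is a centered, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal C\subset\sqrt n\,\mathcal E$. Let $r_1,\dots,r_n\ge0$ be its semi-axes, with orthonormal directions $e_1,\dots,e_n$. By (T3) and convexity,
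$$r_i\int_{-1}^0|\langle G,e_i\rangle|\le C_0 .$$

Fix an integer $N$ with $(N-1)\beta/2\ge2+8/\beta$. Put $\rho_0=\eta/(C'n)$, where $C'$ is a sufficiently large constant, and $\rho_{j+1}=\rho_j^N$. For large $K$, the assumption on $\delta$ gives $\delta\le\rho_{n+1}$.

One of the $n+1$ intervals $(\rho_{j+1},\rho_j]$, $0\le j\le n$, contains no $r_i$. Denote it by $(\rho^N,\rho]$, and let $P$ project onto the span of those $e_i$ with $r_i>\rho$. Then
$$\int_{-1}^0\|PG\|\le\frac{nC_0}\rho\le\rho^{-2},\qquad \|W-X\|\le\delta+\sqrt n\,\rho^N\le\rho^{N-1}.$$
This implies (13).

If $s\le\rho^{8/\beta}$, the integral in (14) is at least
$$-\rho^{-2}s^\theta-2C_0s\ge-\rho^{-3}s^{\beta/2}s^q\ge-\rho s^q .$$
If $s>\rho^{8/\beta}$, replace $PG$ by $G$, which does not change the integrand. Then replace $W$ by $X$ using (12), and apply (T2). The integral is at least
$$-\delta-C\rho^{(N-1)\beta/2}\ge-\rho^{1+8/\beta}\ge-\rho s^q.\qquad\square$$

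### 3.3 Two Energy Estimates

The first estimate concerns a trajectory that starts from rest.

**Lemma 3.3** *Under the assumptions of Lemma 3.2, suppose that $F\ge0$ and that $G,Y,F$ vanish for $t<-1$. Then $\|Y\|\le C\sqrt\eta$ on $(-\infty,0]$.*

*Proof* For $u\in[-1,0]$ and $s\le1$, we have $\int_{-1}^u(F(t)-F(t-s))dt=\int_{u-s}^uF\ge0$. Hence (14) gives
$$\int_{-1}^u\langle PG(t),W(t)-W(t-s)\rangle dt\ge-\eta\min\{s,1\}^q .$$
This holds for all $s>0$, because the left-hand side is constant for $s\ge1$. Integrate against $s^{-1-\alpha}ds$, recalling that $0<\alpha<q$. Since $D^\alpha W=-PU$, we obtain
$$-\tfrac12\|PU(u)\|^2=\int_{-1}^u\langle PG,D^\alpha W\rangle\ge-C\eta .$$
The claim follows from $W=-I^\alpha PU$ and (13). □

The second estimate improves the Hölder exponent from $q+\beta/2$ to $q+c/2$ at one prescribed scale.

**Lemma 3.4** *There is a constant $C_1$ with the following property. For every $\lambda\in(0,\frac12]$ there is $\eta=\eta(q,\beta,\lambda)\in(0,\frac12]$ such that*
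$$\|Y(-\lambda)\|\le C_1\lambda^{q+c/2}$$
*for every $\delta$-trajectory with $\delta\le\eta^{K^n}$, $Y(0)=0$, $F(0)=0$, and*
$$|F(t)-F(s)|\le C_0|t-s|^\beta+\delta\ \ \text{on }[-2,0],\qquad \langle G,X\rangle\ge F-\delta\ \ \text{on }(-1,0).\tag{15}$$

*Proof* Take $P$ and $W$ from Lemma 3.2. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ for $t\le-1$ and $\chi=1$ for $t\ge-\frac12$. Put
$$\omega(t)=(\lambda-t)^{-c},\qquad\Omega=\omega\chi^2,\qquad Z=\chi W.$$
Integrals without limits are over $[-1,0]$.

We will use a smoothing parameter $\sigma\in(0,1)$. The constants $C$ do not depend on $\lambda,\sigma,\eta$, while $C_\lambda$ may depend on $\lambda$. We write $o(1)$ for terms that, for fixed $\lambda$, tend to zero when first $\eta\to0$ and then $\sigma\to0$. This convergence is always uniform in $n$ and in the trajectory.

*Step 1: a smoothed derivative.* We use the classical Stieltjes representation (see, e.g., [16])
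$$\frac1{1+z^a}=\int_0^\infty\frac{\varrho(y)\,dy}{z+y}\quad(z>0),\qquad \varrho(y)=\frac{\sin\pi a}{\pi}\cdot\frac{y^a}{1+2y^a\cos\pi a+y^{2a}}.$$
It shows that $\varphi_\sigma(s)=\sigma^{-1}\int_0^\infty e^{-ys/\sigma}\varrho(y)dy$ is a decreasing probability density on $(0,\infty)$, with Laplace transform $1/(1+(\sigma z)^a)$.

Let $\kappa_\sigma=-\varphi_\sigma'\ge0$. Since $\varrho(y)\le C\min\{y^a,y^{-a}\}$, we have $\kappa_1(s)\le C\min\{s^{-1-\alpha},s^{-2-a}\}$. Therefore
$$\int_0^\infty s\kappa_\sigma\, ds=1,\qquad\int_0^\infty s^{1+\beta}\kappa_\sigma\, ds\le C\sigma^\beta,\qquad\int_0^\infty s^q\kappa_\sigma\, ds\le C\sigma^{q-1}.\tag{16}$$
Define
$$MV(t)=\int_0^\infty(V(t)-V(t-s))\kappa_\sigma(s)ds,\qquad w=MZ=\varphi_\sigma*Z'.$$
Note that $Z$ is continuously differentiable and vanishes for $t\le-1$. The Laplace transform of $\varphi_\sigma$ gives
$$I^aw+\sigma^aw=I^aZ'=D^\alpha Z.\tag{17}$$

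For smooth $V$ that is constant near $-\infty$, integration by parts yields
$$(D^\alpha V)'(t)=\frac{\alpha(1+\alpha)}{\Gamma(a)}\int_0^\infty\frac{V(t-s)-V(t)+sV'(t)}{s^{2+\alpha}}ds.$$
Apply this to mollifications of $W$ and to their products with $\chi$. In the limit, $(D^\alpha Z)'=-\chi PG+H$, where
$$H(t)=\frac{\alpha(1+\alpha)}{\Gamma(a)}\int_0^\infty\frac{(\chi(t-s)-\chi(t))(W(t-s)-W(t))+(\chi(t-s)-\chi(t)+s\chi'(t))W(t)}{s^{2+\alpha}}ds.$$
On $[-1,0]$ the numerator has norm at most $C(\min\{s,1\}s^\theta+\min\{s^2,s\})$. Hence $\|H\|\le C$.

Thus $D^\alpha Z$ is Lipschitz, and so is $I^aw=\varphi_\sigma*D^\alpha Z$. By (17), $w$ is Lipschitz, and almost everywhere
$$D^\alpha w+\sigma^aw'=-\chi PG+H.\tag{18}$$

*Step 2: use of convexity.* Integrate (14) for $I=[u,0]$ against $\Omega'(u)du\ge0$. Since
$$\int_u^0(F(t)-F(t-s))dt=\int_{-s}^0F-\int_{u-s}^uF,$$
the first condition in (15) gives, for $s\le1$,
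$$\int\Omega\langle PG,W-W(\cdot-s)\rangle\ge-s\int\Omega'F-C_\lambda(s^{1+\beta}+\delta s+\eta s^q).$$
This also holds for $s>1$, since by (5) the left-hand side is then at least $-C_\lambda s^\theta$. Integrating against $\kappa_\sigma$ and using (16), we get
$$\int\Omega\langle PG,MW\rangle\ge-\int\Omega'F-o(1).$$

Now $\Omega'=\omega'\chi^2+2\omega\chi\chi'$, and the last term is bounded by $C$. The second condition in (15), together with (12) and (13), gives
$$\int\Omega'F\le\int\omega'\chi^2\langle PG,W\rangle+C+o(1).$$
Consequently,
$$\int\langle\chi PG,\ \omega\chi MW+\omega'Z\rangle\ge-C-o(1).\tag{19}$$

We make two replacements in (19). First, $w=\chi MW+J$, where
$$J(t)=\int_0^\infty(\chi(t)-\chi(t-s))W(t-s)\kappa_\sigma(s)ds.$$
As a function of $t\in[-1,0]$, the factor in front of $\kappa_\sigma(s)$ has supremum norm and $\theta$-seminorm at most $Cs$. By (16), both are at most $C$ for $J$. Hence (5) gives $|\int_u^0\langle\chi PG,J\rangle|\le C|u|^\zeta$, and
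$$\Big|\int\omega\langle\chi PG,J\rangle\Big|\le C+C\int|u|^{\zeta-1-c}du\le C.$$
So we may replace $\chi MW$ by $w$.

Second, put
$$Z_\sigma(t)=-\int_t^0w=(\varphi_\sigma*Z)(t)-(\varphi_\sigma*Z)(0),\qquad\psi=\omega'Z_\sigma .$$
Since $Z$ is bounded by $C$, $[Z]_\theta\le C$ and $Z(0)=0$, we have $[Z_\sigma]_\theta\le C$ and $\sup\|Z_\sigma-Z\|=o(1)$. By (12), we may replace $\omega'Z$ by $\psi$. Note also that $\int\|\psi\|\le C\int|t|^{\theta-1-c}dt\le C$.

Introduce the norm $\|v\|_\omega^2=\int\omega(t)|t|^{-\alpha}\|v(t)\|^2dt$. Substituting (18) into the modified inequality (19), we arrive at
$$\int\langle D^\alpha w+\sigma^aw',\ \omega w+\psi\rangle\le C+C\|w\|_\omega+o(1).\tag{20}$$

*Step 3: coercivity.* Let $v$ and $\xi$ be Lipschitz, with $v=0$ for $t\le-1$. Fubini's theorem and integration by parts give $\int\langle D^\alpha v,\xi\rangle=\int\langle v,D_*\xi\rangle$, where
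$$D_*\xi(t)=-\frac1{\Gamma(a)}\frac d{dt}\int_t^0\frac{\xi(s)\,ds}{(s-t)^{\alpha}}=\frac{|t|^{-\alpha}}{\Gamma(a)}\int_0^1\frac{a\,\xi(ut)+ut\,\xi'(ut)}{(1-u)^{\alpha}}du.\tag{21}$$

For $\xi=\omega$, the last numerator is at least $(a-c)\omega(t)$. Since $a\Gamma(a)\le1$, we get $D_*\omega\ge\frac a2|t|^{-\alpha}\omega$. The definition of $D^\alpha$ also gives $\langle D^\alpha w,w\rangle\ge\frac12D^\alpha(\|w\|^2)$. Therefore
$$\int\omega\langle D^\alpha w,w\rangle\ge\frac a4\|w\|_\omega^2.\tag{22}$$

For $0<u<1$, we have $\omega(t)\le\omega(ut)\le u^{-c}\omega(t)$. The first inequality implies $\|v(u\,\cdot)\|_\omega\le u^{-a/2}\|v\|_\omega$. Since $Z_\sigma(t)/t=\int_0^1w(ut)du$, the function $V(t)=\|w(t)\|+3\|Z_\sigma(t)\|/|t|$ satisfies $\|V\|_\omega\le7\|w\|_\omega$. Direct differentiation shows that
$$\|a\psi(t)+t\psi'(t)\|\le c\,\omega(t)V(t).$$
By (21) and the Cauchy–Schwarz inequality,
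$$\Big|\int\langle D^\alpha w,\psi\rangle\Big|\le\frac{7c\,\|w\|_\omega^2}{\Gamma(a)}\int_0^1\frac{u^{-c-a/2}}{(1-u)^{\alpha}}du\le\frac{7c\,\Gamma(\frac14)}{\Gamma(\frac14+a)}\|w\|_\omega^2\le\frac a{10}\|w\|_\omega^2.\tag{23}$$
Here we used $c+a/2\le3/4$, $\Gamma(\frac14)<3.7$, $\Gamma>0.88$ on $(0,\infty)$, and $c=a/300$.

Finally, $w(-1)=0$, $\psi(0)=0$ and $\|\psi'\|\le C_\lambda V$. Hence
$$\sigma^a\int\langle w',\omega w+\psi\rangle\ge-\sigma^a\int\Big(\tfrac12\omega'\|w\|^2+\langle w,\psi'\rangle\Big)\ge-C_\lambda\sigma^a\|w\|_\omega^2.\tag{24}$$

*Step 4: conclusion.* Take $\sigma$, and then $\eta$, sufficiently small. Inequalities (20) and (22)–(24) give $\frac a8\|w\|_\omega^2\le C+C\|w\|_\omega$, so $\|w\|_\omega\le C$. Since $Z(-\lambda)=W(-\lambda)$,
$$\|Y(-\lambda)\|\le\int_{-\lambda}^0\|w\|+o(1)\le\|w\|_\omega\big((2\lambda)^c\lambda^{1+\alpha}\big)^{1/2}+o(1).$$
It remains to make the last term smaller than $\lambda^{q+c/2}$. □

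### 3.4 Stability of Fractional Averaging

**Theorem 3.1** *If the trajectory (6) satisfies (7), then*
$$[Y]_\theta\le\exp(K_*^n)\,(R+\sqrt E),$$
*where $K_*$ depends only on $q$ and $\beta$.*

*Proof* Put $B=R+\sqrt E$ and $A=[Y]_\theta$. We may assume that $A\ge B$, so Lemma 3.1 applies. Choose $\bar t\in(0,T]$ and $\tau>0$ with
$$\|Y(\bar t)-Y(\bar t-\tau)\|\ge\tfrac12A\tau^\theta.\tag{25}$$
By (8), $\tau\ge\tau_0$ for a constant $\tau_0>0$. Fix $\lambda\le\min\{\frac12,\tau_0\}$ so that $C_1\lambda^{q+c/2}<\frac12\lambda^\theta$. This is possible because $\beta<c$.

*Step 1: $\tau$ is not much smaller than $\bar t$.* Put $\ell=\tau/\lambda\ge1$, and suppose that $\ell\le\bar t/4$. With $t'=\bar t+\ell t$, define
$$\tilde G(t)=\frac{\ell^{1-\zeta}G(t')}A,\qquad\tilde Y(t)=\frac{Y(t')-Y(\bar t)}{A\ell^\theta},$$
$$X(t)=\frac{\bar t^{\,q}(x(t')-x(\bar t))}{A\ell^\theta},\qquad F(t)=\frac{\bar t^{\,q}\big(f(x(t'))-f(x(\bar t))\big)}{A^2\ell^\beta}.$$
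We claim that this is a $\delta$-trajectory satisfying (15), with
$$\delta=C\big(E/A^2+(\ell/\bar t)^{1-\theta}\big)$$
and with constants independent of $\lambda$.

The relation between $\tilde G$ and $\tilde Y$ follows from $\zeta=\theta-\alpha$. The bounds on $[X]_\theta$ and $F$ follow from (9) and (10). For $t\in[-2,0]$,
$$\|\tilde Y(t)-X(t)\|=\frac{|t'^q-\bar t^{\,q}|\,\|x(t')-x_0\|}{A\ell^\theta}\le C(\ell/\bar t)^{1-\theta}.$$
Condition (7) gives the inequality in (T2) for *all* $s\in[-2,0]$. The case $s=0$ is the second condition in (15). It also follows that the functions $t\mapsto\langle\tilde G(t),X(t)-X(s)\rangle+C$ are nonnegative on $(-1,0)$. By (5), their integrals are at most $C$. Subtracting the function for $s$ from the one for $0$ proves (T3).

By (25), $\|\tilde Y(-\lambda)\|\ge\frac12\lambda^\theta$. This contradicts Lemma 3.4 if both $B/A$ and $\ell/\bar t$ are at most $\epsilon_n:=\exp(-K_1^n)\le\frac14$, where $K_1$ is a sufficiently large constant. Thus either $A<B/\epsilon_n$, and we are done, or $\tau\ge\lambda\epsilon_n\bar t$. In the latter case, since also $\tau\ge\lambda$,
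$$\tau\ge\lambda\epsilon_n\hat t,\qquad\hat t:=\max\{\bar t,1\}.\tag{26}$$

*Step 2: the largest scale.* Now let $t'=\hat t(1+t)$, and define
$$\tilde G(t)=\frac{\hat t^{\,1-\zeta}G(t')}A,\quad\tilde Y(t)=\frac{Y(t')}{A\hat t^{\,\theta}},\quad X(t)=\frac{b(t')x(t')}{A\hat t^{\,\theta}},\quad F(t)=\frac{b(t')f(x(t'))}{A^2\hat t^{\,\beta}},$$
with $X=0$ and $F=0$ for $t'\le0$. We check that this is a $\delta$-trajectory with $\delta=B/A$.

Condition (T1) follows from $bx=Y+bx_0$, $[b]_\theta\le1$ and (11). For (T2), apply (7) at time $t'$ with $y=b(s')x(s')/b(t')$, understood as $y=0$ if $s'\le0$. Convexity and $f(0)=0$ give $b(t')f(y)\le b(s')f(x(s'))$, as required.

For (T3), take $y=b(s')x(s')/\hat t^{\,q}$. Then $\|y\|\le CA\hat t^{\,\beta/2}$ and $0\le f(y)\le CA^2\hat t^{\,\beta-q}$. By (7), the function
$$\langle G(u),x(u)-y\rangle+f(y)+E(1+u)^{-q}$$
is nonnegative on $[0,\hat t)$. By (8) and (11), its integral is at most $CA^2\hat t^{\,1+\beta-q}$. The same is true with $0$ in place of $y$. Subtracting the two functions gives
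$$\int_0^{\hat t}|\langle G,y\rangle|\le CA^2\hat t^{\,1+\beta-q},$$
which is (T3) after rescaling.

By (25) and (26), $\sup\|\tilde Y\|\ge\lambda\epsilon_n/4$. Take $\eta=(\lambda\epsilon_n)^2/C$ with $C$ large. Lemma 3.3 then shows that $B/A>\eta^{K^n}$. For a suitable $K_*$, both $\eta^{K^n}$ and $\epsilon_n$ are at least $\exp(-K_*^n)$. □

### 3.5 Rate of Convergence

We describe the smoothness of $f$ and the accuracy of the oracle by one condition, in the manner of [17].

**Assumption 3.1** There are $\nu\in[0,1]$, $L>0$ and $e\ge0$ such that each answer $g_j$ is the slope of an affine function $l_j$ with
$$0\le f(y)-l_j(y)\le L\|y-x_j\|^{1+\nu}+e,\qquad y\in\mathbb R^n.$$

The method sees only $g_j$. With $\nu=0$, the assumption holds for arbitrary $e$-subgradients of a convex function with Lipschitz constant $L/2$. With $e=0$, it holds for exact gradients that are $\nu$-Hölder with constant $(1+\nu)L$.

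> **Subgradient Method with Fractional Averaging**
>
> Choose $q\in(\frac12,1)$, $m\in[1,2)$ and $h>0$. Put $t_k=k^m$. For $k\ge1$:
>
> **1.** Obtain the answer $g_{k-1}$ of the oracle at $x_{k-1}$.
>
> **2.** Set
> $$x_k=x_0-\frac h{t_k^{\,q}}\sum_{j=0}^{k-1}\big[(t_k-t_j)^{2q}-(t_k-t_{j+1})^{2q}\big]g_j.\tag{27}$$

For $m=1$, this is rule (4).

**Theorem 3.2** *Let problem (1) satisfy Assumption 3.1 with $\nu<1$. Apply method (27) with $m=1+\nu$, and put*
$$p=(1+\nu)q,\qquad R_k^2=R^2+(hL)^{2/(1-\nu)}+he\,k^p.$$
*For every $\varepsilon>0$ there is $K=K(\nu,q,\varepsilon)$ such that, with $\Lambda=\exp(K^n)$,*
$$f(x_k)-f_*\le\frac{\Lambda R_k^2}{h\,k^{p-\varepsilon}}\qquad\text{for all }k\ge1.\tag{28}$$
*Moreover, with $\pi_j=(t_{j+1}-t_j)/t_k$,*
$$\Big\|\sum_{j<k}\pi_jg_j\Big\|\le\frac{\Lambda R_k}{h\,k^{p-\varepsilon}},\qquad\sum_{j<k}\pi_j\langle g_j,x_j-x_*\rangle\le\frac{\Lambda R_k^2}{h\,k^{p-\varepsilon}}.\tag{29}$$

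*Proof* Take $\beta<c$ with $\beta\le\varepsilon(1-\nu)/2$. Below, $\Lambda$ denotes various numbers of the form $\exp(K^n)$.

Multiply $f,g_j,L,e$ by $\Gamma(2q+1)h\in[h,2h]$. This reduces the proof to the case $h=1/\Gamma(2q+1)$, in which (6) gives $x(t_j)=x_j$. Let $T=t_k$ and $A_0=\max\{R,[Y]_\theta\}$.

We have $t_{j+1}\le4t_j$ for $j\ge1$, and $x(t)=x_0+t^\alpha Y(1)$ on the first cell. Hence (9) implies, for $t\in[t_j,t_{j+1}]$,
$$\|x(t)-x_j\|\le CA_0(1+t)^{-q}(t_{j+1}-t_j)^\theta,\qquad t_{j+1}-t_j\le C(1+t)^{1-1/m}.\tag{30}$$
By Assumption 3.1,
$$f(y)\ge l_j(y)\ge f(x(t))+\langle g_j,y-x(t)\rangle-L\|x(t)-x_j\|^{1+\nu}-e.$$
Therefore (7) holds with
$$E=CLA_0^{1+\nu}T^\gamma+2eT^q,\qquad\gamma=\max\{0,(1+\nu)\theta(1-1/m)-\nu q\}.\tag{31}$$
(If this number is zero, take $E>0$ arbitrarily small.) For $m=1+\nu$, we have $\gamma=\nu\beta/2$. Theorem 3.1 gives
$$A_0\le\Lambda\Big(R+\sqrt{eT^q}+\sqrt{LT^\gamma}\,A_0^{(1+\nu)/2}\Big).\tag{32}$$

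Since $\nu<1$, it follows that $A_0\le\Lambda R_kT^{\gamma/(1-\nu)}$. By (31), a bound of the same form holds for $A=\max\{A_0,\sqrt E\}$. Thus
$$A^2T^\beta\le\Lambda R_k^2T^{\beta/(1-\nu)}\le\Lambda R_k^2k^\varepsilon .$$
Now (28) follows from (11), since $T^q=k^p$. The first bound in (29) follows from $\|U(T)\|/T\le CAT^{\beta/2-q}$.

For the second bound, (8) and (30) show that replacing $x(t)$ by $x_j$ on each cell changes $\int_0^T\langle G,x\rangle$ by at most
$$CA^2\sum_{j<k}(t_{j+1}-t_j)^{1+\beta}(1+t_j)^{-q}\le CA^2T^{1+\beta-q}.$$
It remains to apply (11). □

**Corollary 3.1** *Let $0\le\nu<1$, $0<r<1+\nu$ and $\varepsilon>0$. There is $q$, depending only on $r$ and $\nu$, such that under Assumption 3.1 method (27) with $m=1+\nu$ and $h=R^{1-\nu}/L$, $R>0$, satisfies*
$$f(x_k)-f_*\le\exp(K^n)\Big(\frac{LR^{1+\nu}}{k^{r}}+k^\varepsilon e\Big),\qquad k\ge1,$$
*where $K=K(\nu,r,\varepsilon)$.*

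*Proof* Choose $q$ with $p=(1+\nu)q>r$, and apply (28) with $\min\{\varepsilon,p-r\}$ in place of $\varepsilon$. □

Any other $h>0$ gives the same exponent, so $L$ and $R$ need not be known. For exact oracles, the best dimension-free exponent of any first-order method is $(1+3\nu)/2$ [3, 18]. Corollary 3.1 exceeds it for every $\nu<1$.

If the oracle is exact and all subgradients of $f$ lie in a subspace, then $n$ can be replaced by the dimension of that subspace. In particular, for a maximum of affine functions it can be replaced by the number of pieces.

## 4 Applications

### 4.1 Smooth Problems with an Inexact Oracle

For $\nu=1$, Assumption 3.1 describes the inexact oracle of Devolder, Glineur and Nesterov [17]. They proved that a dimension-free guarantee of the form $O(LR^2k^{-r}+k^{s}e)$ requires $s\ge r-1$. In fixed dimension, this conflict between acceleration and robustness disappears.

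**Theorem 4.1** *Let Assumption 3.1 hold with $\nu=1$. For $q\in(\frac12,1)$, $m\in[1,2)$ and $\varepsilon>0$, there is $\Lambda=\exp(K^n)$, $K=K(q,m,\varepsilon)$, such that method (27) with $hL\le1/\Lambda$ satisfies*
$$f(x_k)-f_*\le\Lambda k^\varepsilon\Big(\frac{R^2}{h\,k^{mq}}+e\Big),\qquad k\ge1.$$

*Proof* Follow the proof of Theorem 3.2. Since $2(1-1/m)<1$, we can take $\beta\le\varepsilon/2$ so small that $\gamma=0$ in (31). After normalization, the condition on $h$ makes the last term of (32) at most $A_0/2$. Hence $A_0^2+E\le\Lambda(R^2+eT^q)$, and (11) completes the proof. □

Here $mq$ can be arbitrarily close to two. Unlike in Theorem 3.2, the admissible values of $h$ depend on $n$.

### 4.2 Accelerated Tax Adjustment

Consider the taxation model of [1, Sect. 4.3], with $n$ pollutants and limits $d\in\mathbb R^n$, $d>0$. Producer $i$ chooses $u_i$ in a compact convex set $\mathcal U_i\ni0$ and has a continuous concave utility $\phi_i$. We assume that the emissions $Q_iu_i$ are nonnegative on $\mathcal U_i$. The optimal welfare is
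$$\Phi_*=\max\Big\{\sum_i\phi_i(u_i):\ \sum_iQ_iu_i\le d,\ u_i\in\mathcal U_i\Big\}.$$
By Slater's condition, $\Phi_*$ is the attained minimum, over taxes $x\ge0$, of
$$f_0(x)=\langle d,x\rangle+\sum_i\max_{u_i\in\mathcal U_i}\big[\phi_i(u_i)-\langle x,Q_iu_i\rangle\big].$$

We allow temporary subsidies, that is, negative taxes. Write $x=x_+-x_-$ and put $f(x)=f_0(x)+2\langle d,x_-\rangle$. This function is convex and Lipschitz. Since emissions are nonnegative,
$$f(x)\ge f_0(x_+)+\langle d,x_-\rangle.\tag{33}$$
Thus $\min_{\mathbb R^n}f=\Phi_*$. If $u_i(x_j)$ are any best responses to the taxes $x_j$, then
$$g_j=d-\xi_j-\sum_iQ_iu_i(x_j)\in\partial f(x_j),$$
where $\xi_j^{(l)}=2d^{(l)}$ if $x_j^{(l)}<0$, and $\xi_j^{(l)}=0$ otherwise. With these subgradients, rule (4) computes each tax from the history of the corresponding pollutant alone.

**Theorem 4.2** *In this model, let the taxes follow rule (4), and put $\bar u_i=\frac1k\sum_{j<k}u_i(x_j)$. For every $\varepsilon>0$, each of the quantities*
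$$f_0((x_k)_+)-\Phi_*,\qquad\langle d,(x_k)_-\rangle,\qquad\Big\|\Big(\sum_iQ_i\bar u_i-d\Big)_+\Big\|,\qquad\Phi_*-\sum_i\phi_i(\bar u_i)$$
*is at most $O(k^{-q+\varepsilon})$. The constant depends on $n,q,\varepsilon,h,x_0$ and the data of the model.*

*Proof* The first two bounds follow from (28) and (33). The third follows from (29), because $\sum_iQ_i\bar u_i-d\le-\frac1k\sum_{j<k}g_j$. Finally,
$$\sum_i\phi_i(u_i(x_j))=f(x_j)-\langle g_j,x_j\rangle\ge\Phi_*-\langle g_j,x_j-x_*\rangle-\langle g_j,x_*\rangle.$$
Average this inequality, and use concavity and (29). □

## 5 Lower Bounds for Linear Rules

It suffices to consider $n=1$, since the examples embed in every dimension. By scaling, take $x_0=0$, $L=1$ and $R=2$. For a linear rule (2), let $\Delta_k$ be the supremum of $f(x_k)-f_*$ over all problems (1) and all choices of subgradients satisfying Assumption 3.1 with $e=0$. As in Sect. 3, the oracle may choose any subgradient at each call.

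**Theorem 5.1** *For every $\nu\in[0,1]$ and every linear rule,*
$$\limsup_{k\to\infty}k^{1+\nu}\Delta_k\ge\tfrac1{50}.$$
*If $\nu=0$ and the rule has no momentum, in the sense that $h_{kj}\le h_{j+1,j}$ for all $k>j$, then*
$$\limsup_{k\to\infty}\sqrt k\,\Delta_k\ge\tfrac16 .$$

*Proof* Put $S_k=\sum_{j<k}h_{kj}$ and $\bar S_k=\max\{2,S_1,\dots,S_k\}$. For $0<\mu\le\frac12$, the function
$$f_\mu(x)=-\mu x+\tfrac12(x-1)_+^{1+\nu}$$
belongs to the class and has a minimizer in $[1,2]$. Let the oracle return $-\mu$ at all points $x\le1$. Then $x_j=\mu S_j$ as long as all earlier test points are at most one.

For $\mu=1/(2\bar S_k)$, the points $x_0,\dots,x_k$ are at most $\frac12$. Comparing $f_\mu(x_k)$ with $f_\mu(1)$ gives
$$\Delta_k\ge\frac1{4\bar S_k}.\tag{34}$$

Next, write $\bar S_k=(1+d_k)\bar S_{k-1}$. If $d_k>0$, take $\mu=1/\bar S_{k-1}$. Then $x_k=1+d_k$, and by (34),
$$\Delta_k\ge\tfrac12d_k^{1+\nu}-\mu d_k\ge\tfrac12d_k^{1+\nu}-4\Delta_{k-1}d_k .$$

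Suppose that $\Delta_k\le k^{-1-\nu}/50$ for all large $k$. For large $k$, the last inequality first gives $d_k\le1$, and then
$$d_k^{1+\nu}\le2\Delta_k+8\Delta_{k-1}\le\tfrac14k^{-1-\nu}.$$
Hence $d_k\le1/(2k)$, and $\bar S_k=O(\sqrt k)$. This contradicts (34).

For the second claim, take $f(x)=|x|/2$. Let the oracle return $g_0=\dots=g_{j-1}=0$ and $g_j=\frac12$. Then $|h_{j+1,j}|\le4\Delta_{j+1}$. Without momentum, (34) gives
$$1\le4\Delta_k\Big(2+4\sum_{j=1}^k\Delta_j\Big).$$
All $\Delta_j$ are finite here, since the subgradients are bounded by one. If $\Delta_k\le1/(6\sqrt k)$ for all large $k$, the right-hand side has upper limit at most $32/36$, a contradiction. □

The double averaging rule (3) has $\bar S_k=O(\sqrt k)$. By (34), its exponent $1/2$ cannot be improved even in dimension one.

## 6 Conclusions

For unconstrained convex problems in any fixed dimension, and for every $\nu\in[0,1)$, the supremum of the exponents that linear rules can guarantee at all test points is $1+\nu$. For Lipschitz functions, this doubles the exponent obtained in [1]. Fractional averaging comes arbitrarily close to the supremum, and it amplifies oracle errors by at most an arbitrarily small power of the iteration counter.

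We have not determined whether the supremum is attained, or what the correct dependence on $n$ is. The doubly exponential factor comes from the search for a gap between the semi-axes in Lemma 3.2. Method (27), as written, also stores all past subgradients and does not keep its test points inside a prescribed feasible set. Removing these restrictions is a natural next step.
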